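\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\SL}{SL}

\title{Exact real densities for polynomials, binary forms, \\ and cubic surfaces of bounded discriminant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $n \geq 2$ and all $r$, we evaluate in closed form the volume of the set of real monic trace-zero polynomials of degree $n$ with $r$ real zeros and absolute discriminant at most $1$. Under the resulting law, $r$ is asymptotically a Poisson variable of mean $\sqrt{\pi n/2}$ conditioned on its parity. For even $n$, the probability of no real zeros is asymptotic to $2e^{-\sqrt{\pi n/2}}$. These results come from a Chebotarev-type formula at the real place, valid for every finite irreducible real reflection group. We also find the corresponding volume proportions for binary forms of every degree $n \geq 3$ and for the five types of real cubic surfaces.

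As an application, we count algebraic integers and monogenic number fields of each degree $n \geq 3$ and each signature by discriminant, subject to a cutoff on the height of the generator. This evaluates the constant in a conjecture of Bhargava, Shankar, and Wang, and proves the conjectured lower bound signature by signature.
\end{abstract}

\section{Introduction}

Let $n \geq 2$, and consider a real monic polynomial
$$f(x) = x^n + p_1x^{n-1} + \cdots + p_n, \qquad \text{of height} \quad H(f) := \max_j |p_j|^{1/j}.$$
We say that $f$ has \emph{signature} $(r,s)$ if $\disc f \neq 0$ and $f$ has $r$ real zeros and $s$ pairs of non-real zeros. Throughout, $r + 2s = n$.

King and Swaminathan~\cite{KS24}, extending work of Dembo, Poonen, Shao, and Zeitouni~\cite{DPSZ02}, studied the case where the $p_j$ are i.i.d., with mean zero, variance one, and all moments finite. They proved that each fixed $r$ of the correct parity occurs with probability $n^{-3/4+o(1)}$, and they deduced the same estimate for algebraic integers, taken up to translation by $\Z$ and ordered by height. They also pointed out that the answer depends on the ordering. When algebraic integers are ordered by their largest conjugate, the totally complex ones have density $\asymp n^{-3/8}$~\cite{CH17}.

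Neither of these two sizes is an invariant of the ring $\Z[x]/(f)$. The standard invariant is the discriminant, and by a theorem of Gy\H{o}ry~\cite{Gyo73} it does order algebraic integers up to translation. The real densities attached to this ordering are the volumes
$$v_{n,s} := \vol\big\{(p_2,\dots,p_n) \in \R^{n-1} : x^n + p_2x^{n-2} + \cdots + p_n \text{ has signature } (r,s) \text{ and } |{\disc}| \leq 1\big\}.$$
Their sum is the constant in the conjecture of Bhargava, Shankar, and Wang~\cite{BSW22} on the number of monogenic fields. Two questions arise:
\begin{enumerate}
\item Can $v_{n,s}$ be evaluated for all $n$ and $s$?
\item If so, how many real zeros are typical for this ordering, and is the probability of having none still a power of $n$?
\end{enumerate}
For the height ordering, no formula valid in all degrees is known. For the discriminant, there is one:

\begin{theorem} \label{thm-vol}
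For all $n \geq 2$ and $0 \leq s \leq n/2$, we have
$$v_{n,s} = \frac{2\,(2\pi)^{n-1}}{n(n+2)\, n!\,\Gamma(1-1/n)^n} \times \frac{n}{n-s}\binom{n-s}{s}\Big(2\sin\frac{\pi}{n}\Big)^{-s}.$$
\end{theorem}

Define $P_{n,r} := v_{n,s}/\sum_{s'} v_{n,s'}$. The next result shows that this law is universal for random polynomials of small discriminant, and it answers the second question.

\begin{theorem} \label{thm-law}
\begin{enumerate}
\item[(a)] Fix $n \geq 2$. Let $p_1,\dots,p_n$ be i.i.d., with a bounded density that is continuous almost everywhere and is bounded away from zero near the origin. Then
$$\lim_{\epsilon \to 0} \P\big(f \text{ has exactly } r \text{ real zeros} \;\big|\; |\disc f| \leq \epsilon\big) = P_{n,r}.$$
\item[(b)] Let $\lambda_n := \frac{n}{2}\sqrt{2\sin(\pi/n)} = \sqrt{\pi n/2} + O(n^{-3/2})$. Uniformly over $0 \leq r \leq n$ with $r \equiv n \pmod 2$,
$$P_{n,r} = 2e^{-\lambda_n}\frac{\lambda_n^r}{r!}\Big(1 + O\big(n^{-1/2} + r^3n^{-2}\big)\Big).$$
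The law $(P_{n,r})_r$ is within $O(n^{-1/2})$ in total variation of the Poisson law of mean $\lambda_n$ conditioned on $r \equiv n \pmod 2$. For even $n$, we have $P_{n,0} \sim 2e^{-\sqrt{\pi n/2}}$.
\end{enumerate}
\end{theorem}

In terms of the zeros, $v_{n,0}$ is an integral of Selberg type, whereas for $s > 0$ some of the variables range over a half-plane. Our method is to multiply the imaginary parts of all the zeros by a parameter $t$ and to continue analytically from $t = 1$ to $t = -i$. Each conjugate pair then becomes a pair of real points. The only record of the pairing is a phase, which turns out to measure the length of the associated involution. This argument works for any reflection group, and we carry it out in that generality.

\subsection{Generalizations of Theorem~\ref{thm-vol} to other families}

Let $W$ be a finite irreducible reflection group acting on a Euclidean space $V$ of dimension $d$. Let $h$ be its Coxeter number, $\ell$ its length function, and $\delta$ the product of its $N = dh/2$ positive roots. Choose real homogeneous basic invariants $I = (I_1,\dots,I_d)$, with $I_1$ quadratic, and define the discriminant $\Delta$ by $\Delta \circ I = \delta^2$.

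If $p \in \R^d$ and $\Delta(p) \neq 0$, then $I^{-1}(p) \subset V \otimes \C$ is a free $W$-orbit that is stable under complex conjugation. Each point $z$ of it satisfies $\bar z = wz$ for a unique $w \in W$, and $w^2 = 1$. The conjugacy class of $w$ depends only on $p$, and we call it the \emph{Frobenius class} of $p$. For a conjugacy class $C$ of elements with $w^2 = 1$, set
$$a(C) := \dim\ker(w+1), \qquad \Omega_C := \{p \in \R^d : 0 < |\Delta(p)| \leq 1,\ p \text{ has Frobenius class } C\}.$$

\begin{theorem} \label{thm-cox}
\begin{enumerate}
\item[(a)] Every $\Omega_C$ has finite volume, and
$$\frac{\vol \Omega_C}{\vol \Omega_{\{1\}}} = (-i)^{a(C)}\sum_{w \in C} e^{\pi i \ell(w)/h}.$$
\item[(b)] Suppose that $d \geq 3$. There is a constant $\kappa \in (0,\infty)$, independent of $C$, such that the slice of $\Omega_C$ on which the quadratic invariant vanishes has $(d-1)$-dimensional volume
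$$\kappa\sum_{w \in C}\sin\bigg(\frac{\pi}{2}\Big(a(C) - \frac{d-2}{N}\,\ell(w)\Big)\bigg).$$
\end{enumerate}
\end{theorem}

In the Chebotarev density theorem, a class $C$ has weight $|C|$. Part (a) says that at the real place, $|C|$ must be replaced by its length generating function at a root of unity. The volume of $\Omega_{\{1\}}$ is an explicit product of gamma values, by Lemma~\ref{lem-mm} and~\eqref{eq-polar}. In types $A$, $D$, and $E$, the theorem applies to the families of curves studied by Thorne~\cite{Tho13}.

Part (b) describes the effect of fixing one more coefficient. For $W = S_n$, it concerns the polynomials $x^n + p_3x^{n-3} + \cdots + p_n$. When $n = 4$, the volumes for $s = 0,1,2$ change from the ratio $1 : 2\sqrt2 : 1$ to the ratio $0 : 2\cos(\pi/12) : 1$.

We next drop the monic condition. Let $u_{n,s}$ be the volume of a fundamental domain for $\SL_2(\Z)$ acting on the real binary forms of degree $n$ that have signature $(r,s)$ and $|{\disc}| \leq 1$.

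\begin{theorem} \label{thm-bin}
For each $n \geq 3$, there is a constant $\kappa_n \in (0,\infty)$ such that
$$u_{n,s} = \kappa_n\,\frac{(n-s-2)!}{r!\,s!}\Big(2\sin\frac{\pi}{n-1}\Big)^{-s} \qquad \text{for all } 0 \leq s \leq n/2.$$
\end{theorem}

The method also reaches beyond polynomials in one variable. Smooth real cubic surfaces fall into five types $j = 0,\dots,4$, where $j$ is the dimension of the $(-1)$-eigenspace of complex conjugation on the geometric Picard group. These types have $27, 15, 7, 3, 3$ real lines, respectively. Let $\mu_j$ be the volume of a fundamental domain for $\SL_4(\Z)$ acting on the real quaternary cubic forms of type $j$ with $0 < |{\disc}| \leq 1$.

\begin{theorem} \label{thm-cubic}
The volumes $\mu_j$ are finite. With $\beta := (2\sin(\pi/8))^{-1}$, we have
$$\mu_0 : \mu_1 : \mu_2 : \mu_3 : \mu_4 \;=\; 1 : 10\beta : 30\beta^2 : (30 + 20\sqrt2)\beta : (5 + 5\sqrt2).$$
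\end{theorem}

The five proportions are about $0.65\%$, $8.51\%$, $33.36\%$, $49.61\%$, and $7.86\%$. Theorems~\ref{thm-bin} and~\ref{thm-cubic} concern volumes only; we do not count integral orbits in these two families.

\subsection{Application to algebraic integers and monogenic fields}

Let $\mathcal{P}_n$ be the set of irreducible monic $f \in \Z[x]$ of degree $n$ with trace in $\{0,\dots,n-1\}$. These are the minimal polynomials of algebraic integers up to translation. The discriminant has weight $n(n-1)$, so the natural height for a polynomial of discriminant $X$ is $X^{1/(n(n-1))}$. We allow the height to exceed this by a small power of $X$.

\begin{theorem} \label{thm-count}
Fix $n \geq 3$ and $0 < \eta < 4/(n^2+n-6)$. There exists $\eta' > 0$ such that the number of $f \in \mathcal{P}_n$ of signature $(r,s)$ satisfying
\begin{equation} \label{eq-cut}
|\disc f| \leq X \quad \text{and} \quad H(f)^{n(n-1)} \leq X^{1+\eta}
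\end{equation}
is $n\,v_{n,s}X^{1/2+1/n} + O(X^{1/2+1/n-\eta'})$. Thus, among the algebraic integers whose classes satisfy~\eqref{eq-cut}, the proportion having $r$ real conjugates tends to $P_{n,r}$ as $X \to \infty$.
\end{theorem}

\begin{corollary} \label{cor-fields}
With $n$ and $\eta$ as above, consider the number fields of signature $(r,s)$ whose ring of integers is isomorphic to $\Z[x]/(f)$ for some $f \in \mathcal{P}_n$ satisfying~\eqref{eq-cut}. Up to isomorphism, their number is asymptotic to
\begin{equation} \label{eq-fields}
\frac{n\,v_{n,s}}{2\zeta(2)}\,X^{1/2+1/n}.
\end{equation}
In particular, \eqref{eq-fields} is an asymptotic lower bound for the number of all monogenic fields of signature $(r,s)$ and absolute discriminant at most $X$.
\end{corollary}

Bhargava, Shankar, and Wang~\cite{BSW22} proved that there are $\gg X^{1/2+1/n}$ monogenic fields of degree $n$ and absolute discriminant at most $X$. They conjectured that the true number is asymptotic to the sum of~\eqref{eq-fields} over $s$. Since Corollary~\ref{cor-fields} gives the lower bound in each signature separately, their conjecture implies that the signatures of all monogenic fields follow the law $(P_{n,r})_r$. We do not prove that conjecture, because we cannot remove the height cutoff. Already for $n = 3$, removing it from Theorem~\ref{thm-count} is essentially the problem of counting elliptic curves by discriminant.

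\begin{remark}
For the family of all $S_n$-fields, Bhargava's conjecture~\cite{Bha07} weights each signature by the size $|C|$ of the corresponding class of involutions. For quartic fields, this gives the ratio $1:6:3$, against $1 : 2\sqrt2 : 1$ in Corollary~\ref{cor-fields}. For large $n$, it gives about $\sqrt n$ real places, against $\sqrt{\pi n/2}$.
\end{remark}

\subsection{Related earlier work}

The exponent $3/4$ for the height ordering was identified in~\cite{PS18, FTZ22}. For the discriminant ordering, the following cases of our formulas were known. The case $s = 0$ of Theorem~\ref{thm-vol} reduces to the Selberg--Mehta integral, and Koleda~\cite{Kol18} used Selberg's integral to count totally real polynomials of small discriminant. The ratio $v_{3,1}/v_{3,0} = \sqrt3$ is the one found by Brumer and McGuinness~\cite{BM90} for elliptic curves, and $v_{3,0} + v_{3,1}$ is computed in~\cite{BSW22}. For $n = 3$, Theorem~\ref{thm-bin} gives Davenport's ratio $1:3$~\cite{Dav51b}. For $n = 4$, it can be obtained by combining~\cite{BM90} with the change of variables in~\cite{BS15}.

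Rotating imaginary parts is a familiar device in physics~\cite{DF85, KLT86, Sti09}, and the closest antecedent of our formulas also comes from physics. The integrals in Lemma~\ref{lem-circle} below are the Coulomb gas integrals behind a formula of Fateev, Zamolodchikov, and Zamolodchikov in boundary Liouville theory~\cite{FZZ00}, which Ang, Remy, and Sun proved by conformal welding~\cite{ARS21}. We therefore do not claim that identity as new, although we give a short proof of it. In hindsight, the ratios $v_{n,s}/v_{n,0}$ could also be extracted from it by taking a residue. We have not found this connection with discriminants in the literature, nor Theorems~\ref{thm-cox} and~\ref{thm-cubic}. For related results at finite places, see~\cite{DL98} on Macdonald--Mehta sums over finite fields and~\cite{GWY23} on Chebotarev densities over $p$-adic fields.

\subsection{Organization}

We prove Theorem~\ref{thm-cox} in \S\ref{sec-cox}, and we specialize it in \S\ref{sec-monic} to obtain Theorems~\ref{thm-vol} and~\ref{thm-law}. Theorems~\ref{thm-bin} and~\ref{thm-cubic} are proved in \S\ref{sec-forms}, and the counting results in \S\ref{sec-count}.

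\section{Proof of Theorem~\ref{thm-cox} --- the case of a general reflection group} \label{sec-cox}

We use standard facts about reflection groups from~\cite{Hum90}. Normalize the roots by $(\alpha,\alpha) = 2$ and regard them as linear forms. Let $e_1 \leq \cdots \leq e_d = h$ be the degrees of $W$; only the last of them equals $h$. In orthonormal coordinates, the Jacobian of $I$ is $\pm c\,\delta$ for some $c > 0$. Let $S \subset V$ be the unit sphere, with its surface measure.

\subsection{Reduction to an integral over the sphere}

\begin{lemma} \label{lem-mm}
The integral $A(k) := \int_S |\delta|^{-k}$ is finite for $k < \min\{4/h,\, 2/e_1, \dots, 2/e_{d-1}\}$. In particular, it is finite at $k = 2/h$, where
$$A(2/h) = \frac{d\,(2\pi)^{d/2}}{\Gamma(1-1/h)^{d}}\prod_{j<d}\Gamma(1 - e_j/h).$$
\end{lemma}

\begin{proof}
The Macdonald--Mehta identity~\cite{Opd93, Eti10} states that for $\Re k \leq 0$,
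$$\int_V e^{-|v|^2/2}|\delta(v)|^{-k}\,dv = (2\pi)^{d/2}\prod_{j=1}^d\frac{\Gamma(1-ke_j/2)}{\Gamma(1-k/2)}.$$
In polar coordinates, the left-hand side is $2^{d\epsilon/2-1}\Gamma(d\epsilon/2)A(k)$, where $\epsilon := 1 - kh/2$. The ratio $\Gamma(\epsilon)/\Gamma(d\epsilon/2)$ is regular at $\epsilon = 0$, with value $d/2$. So the resulting meromorphic expression for $A(k)$ has no pole in the stated range.

Now $A$ is the Laplace transform of a positive measure on a half-line. By Landau's theorem, its abscissa of convergence, if finite, is a singularity. Hence the integral converges and agrees with the meromorphic expression throughout the stated range.
\end{proof}

Fix $w \in C$, and put $a := a(C)$. Let $V^{\pm}$ be the $(\pm1)$-eigenspaces of $w$, and write each $v \in V$ as $v = x + y$, with $x \in V^+$ and $y \in V^-$. The solutions of $\bar z = wz$ are the points $z = x + iy$. Away from $\delta = 0$, the map $I$ sends these points onto the set of all $p$ with Frobenius class $C$. Its Jacobian has absolute value $c|\delta(z)|$. Its fibers are the orbits of the centralizer of $w$, so they have size $|W|/|C|$. Polar coordinates therefore give
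\begin{equation} \label{eq-polar}
\vol\Omega_C = \frac{c\,|C|}{|W|}\int_S |\delta(x+iy)|\int_0^{|\delta(x+iy)|^{-1/N}}\rho^{N+d-1}\,d\rho = \frac{c\,|C|}{|W|(N+d)}\int_S|\delta(x+iy)|^{-2/h}.
\end{equation}

\subsection{Rotating the imaginary part}

Let $k \geq 0$. For $\Re t > 0$ and $\delta(x+iy) \neq 0$, none of the numbers $\alpha(x)^2 + t^2\alpha(y)^2$ lies in $(-\infty,0]$. Using principal branches, we may thus define a holomorphic function of $t$ by
$$F_t(v) := \prod_{\alpha > 0}\big(\alpha(x)^2 + t^2\alpha(y)^2\big)^{-k/2}.$$
We have $F_1(v) = |\delta(x+iy)|^{-k}$, and $F_{\tau t}(x+y) = F_t(x + \tau y)$ for $\tau > 0$.

\begin{lemma} \label{lem-rot}
\begin{enumerate}
\item[(i)] We have $|F_t(v)| \leq |\delta(x + |t|y)|^{-k}$. Also $|F_t(v)| \asymp F_1(v)$, uniformly in $v$ and locally uniformly in $t$.
\item[(ii)] If $\delta(v) \neq 0$, then the limit $F_{-i}(v) := \lim_{\theta \uparrow \pi/2}F_{e^{-i\theta}}(v)$ exists. If $A(k) < \infty$, then
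$$\int_S F_{-i} = \frac{A(k)}{|C|}\sum_{w' \in C}e^{\pi ik\ell(w')/2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v' := x + |t|y$. Then
$$|\alpha(x)^2 + t^2\alpha(y)^2| \geq \big|\alpha(x)^2 - |t|^2\alpha(y)^2\big| = |\alpha(v')\,\alpha(wv')|.$$
Since $|\delta(wv')| = |\delta(v')|$, this gives the first claim in (i). The second holds because the segment from $1$ to $t^2$ avoids $0$.

As $\theta \uparrow \pi/2$, the number $\alpha(x)^2 + e^{-2i\theta}\alpha(y)^2$ tends to $\alpha(v)\alpha(wv)$. Its argument tends to $-\pi$ if this product is negative, and to $0$ otherwise. Hence
$$F_{-i}(v) = |\delta(v)|^{-k}\,e^{\pi ikL(v)/2},$$
where $L(v)$ is the number of root hyperplanes separating $v$ from $wv$. If $v$ lies in the image of the fundamental chamber under $g \in W$, then $L(v) = \ell(g^{-1}wg)$. Each chamber contributes $A(k)/|W|$ to $\int_S|\delta|^{-k}$, and $g^{-1}wg$ takes each value in $C$ exactly $|W|/|C|$ times. This proves (ii).
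\end{proof}

\subsection{Proof of part (a)}

Take $k = 2/h$, so that $F_t$ is homogeneous of degree $-d$. By Lemmas~\ref{lem-mm} and~\ref{lem-rot}(i), the function $M(t) := \int_SF_t$ is finite and holomorphic for $\Re t > 0$. For $t > 0$, homogeneity and the substitution $y \mapsto ty$ give
$$M(t) = d\vol\{v : F_t(v) \geq 1\} = t^{-a}\,d\vol\{v : F_1(v) \geq 1\} = t^{-a}M(1).$$
Hence $M(1) = t^aM(t)$ on the whole right half-plane.

Let $t \to -i$ along the unit circle, where $|F_t| \leq |\delta|^{-k}$. Dominated convergence and Lemma~\ref{lem-rot}(ii) yield
$$M(1) = (-i)^a\,\frac{A(2/h)}{|C|}\sum_{w' \in C}e^{\pi i\ell(w')/h}.$$
Substituting this into~\eqref{eq-polar} proves (a).

\subsection{Proof of part (b)}

Take $k = (d-2)/N$, which is less than $2/h$. If $w = \pm1$, then the slice is empty and the stated sum vanishes. So assume that $0 < a < d$.

Write $x = \rho\xi$ and $y = \rho\tau\xi'$, where $\rho,\tau > 0$ and $(\xi,\xi')$ lies in the product $S'$ of the unit spheres of $V^+$ and $V^-$. The volume element is $\rho^{d-1}\tau^{a-1}\,d\rho\,d\tau\,d\xi\,d\xi'$, and $I_1(x+iy)$ is a fixed multiple of $\rho^2(1-\tau^2)$. The slice thus corresponds to $\tau = 1$, with measure proportional to $|\delta|\,\rho^{d-3}\,d\rho\,d\xi\,d\xi'$. Integrating over $\rho$ as in~\eqref{eq-polar}, we find that its volume is $|C|\,g(1)$ times a positive constant independent of $C$, where
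$$g(t) := t^{a-1}\int_{S'}F_t(\xi+\xi').$$

For any function $\Psi$ that is homogeneous of degree $2-d$ and integrable on $S$, we have
\begin{equation} \label{eq-bipolar}
\int_S\Psi = \int_0^\infty\tau^{a-1}\int_{S'}\Psi(\xi+\tau\xi')\,\frac{d\tau}{1+\tau^2}.
\end{equation}
Take $\Psi = |\delta|^{-k}$. By Lemma~\ref{lem-rot}(i), we get $|g(t)| \leq B(|t|)$ for a function $B$ with $\int_0^\infty B(\tau)(1+\tau^2)^{-1}d\tau = A(k) < \infty$. Since $g$ is then finite at some $t > 0$, the same lemma shows that $g$ is holomorphic for $\Re t > 0$.

Fix $0 < \theta < \pi/2$, and integrate $g(t)/(1-t^2)$ around the sector $|\arg t| \leq \theta$. The small and large circular arcs contribute $o(1)$ along suitable sequences of radii, because $\liminf_{\tau\to0}\tau B(\tau) = \liminf_{\tau\to\infty}B(\tau)/\tau = 0$. The two rays give complex conjugate integrals, and the residue at $t = 1$ is $-g(1)/2$. Therefore
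$$g(1) = -\frac{2}{\pi}\Im\int_0^{e^{-i\theta}\infty}\frac{g(t)}{1-t^2}\,dt.$$
On this ray, $|1-t^2| \geq (1+|t|^2)\sin\theta$. Let $\theta \uparrow \pi/2$. By dominated convergence and~\eqref{eq-bipolar}, the integral tends to $(-i)^a\int_SF_{-i}$. Lemma~\ref{lem-rot}(ii) now gives
$$|C|\,g(1) = \frac{2A(k)}{\pi}\sum_{w' \in C}\sin\Big(\frac\pi2\big(a - k\ell(w')\big)\Big),$$
which completes the proof of Theorem~\ref{thm-cox}.

\section{Proofs of Theorems~\ref{thm-vol} and~\ref{thm-law} --- the case of monic polynomials} \label{sec-monic}

Let $W = S_n$ act on the trace-zero hyperplane $V \subset \R^n$, and let $I$ send $z$ to the coefficients $(p_2,\dots,p_n)$ of $\prod_j(x - z_j)$. The degrees are $2,\dots,n$, and $\Delta$ is the usual discriminant. Signature $(r,s)$ corresponds to the class of products of $s$ disjoint transpositions, for which $a = s$. The Jacobian of $(p_1,\dots,p_n)$ on $\R^n$ is $\pm\delta$, and the gradient of $p_1$ has length $\sqrt n$, so $c = n^{-1/2}$.

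\subsection{The volumes}

By~\eqref{eq-polar} and Lemma~\ref{lem-mm},
$$v_{n,0} = \frac{2\,(2\pi)^{(n-1)/2}}{\sqrt n\,(n+2)\,n!\,\Gamma(1-1/n)^{n-1}}\prod_{j=2}^{n-1}\Gamma(1-j/n).$$
Since $\prod_{j=1}^{n-1}\Gamma(j/n) = (2\pi)^{(n-1)/2}n^{-1/2}$, this proves Theorem~\ref{thm-vol} for $s = 0$.

For general $s$, let $G_m := \sum t^{a(w)}u^{\ell(w)}$, where the sum is over $w \in S_m$ with $w^2 = 1$, and put $q := u^2$. If $w$ exchanges $m$ with some $j < m$, then deleting this cycle removes exactly $2(m-1-j)+1$ inversions. Hence $G_0 = G_1 = 1$ and
$$G_m = G_{m-1} + tu\,\frac{1-q^{m-1}}{1-q}\,G_{m-2}.$$
The Rogers--Szeg\H{o} polynomials $R_m := \sum_j\binom{m}{j}_q\,y_1^jy_2^{m-j}$ satisfy the classical recurrence
$$R_m = (y_1+y_2)R_{m-1} - y_1y_2(1-q^{m-1})R_{m-2}.$$
So $G_m = R_m$ if we choose $y_1 + y_2 = 1$ and $y_1y_2 = -tu/(1-q)$.

Now take $u = e^{\pi i/n}$. Then $q$ is a primitive $n$th root of unity, so $\binom nj_q = 0$ for $0 < j < n$. By Waring's formula,
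$$G_n = y_1^n + y_2^n = \sum_{0 \leq s \leq n/2}\frac{n}{n-s}\binom{n-s}{s}\Big(\frac{it}{2\sin(\pi/n)}\Big)^s.$$
Theorem~\ref{thm-vol} follows by inserting the coefficient of $t^s$ into Theorem~\ref{thm-cox}(a).

\subsection{Universality}

Let $\varphi$ be the density of each $p_j$, and put $\Phi(f) := \prod_j\varphi(p_j)$. Let $\Omega_s$ be the region whose volume is $v_{n,s}$, and set $\rho := \epsilon^{1/(n(n-1))}$. The polynomials of signature $(r,s)$ with $|{\disc}| \leq \epsilon$ are exactly the polynomials $\rho^ng((x-b)/\rho)$ with $g \in \Omega_s$ and $b \in \R$. Their total probability is
$$n\,\epsilon^{1/2+1/n}\int_{\Omega_s}\int_\R\Phi\big(\rho^ng((x-b)/\rho)\big)\,db\,dg.$$
The integrand is at most $\|\varphi\|_\infty^{n-1}\varphi(-nb)$. For almost every $b$, it tends to $\Phi((x-b)^n)$ as $\epsilon \to 0$. So the double integral tends to $v_{n,s}\int\Phi((x-b)^n)\,db$. The last integral is finite, positive, and independent of $s$. This proves Theorem~\ref{thm-law}(a).

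\subsection{Large degree}

Since $n - s = (n+r)/2$, we have
$$\frac{n}{n-s}\binom{n-s}{s} = \frac{2\,(n/2)^r}{r!}\,\theta_r, \qquad \text{where} \quad \theta_r := \prod_{j=1}^{r-1}\Big(1 + \frac{2j-r}{n}\Big).$$
Thus $P_{n,r}$ is proportional to $\theta_r\lambda_n^r/r!$. Pairing $j$ with $r-j$ shows that $1 - r^3/n^2 \leq \theta_r \leq 1$ for $r \leq n$. This remains true for $r > n$ if we set $\theta_r := 0$ there. The third moment of a Poisson variable of mean $\lambda_n$ is $O(n^{3/2})$, so
$$\sum_{r \equiv n\ (2)}(1-\theta_r)\frac{\lambda_n^r}{r!} = O(n^{-1/2}e^{\lambda_n}), \qquad \text{while} \quad \sum_{r \equiv n\ (2)}\frac{\lambda_n^r}{r!} = \frac{e^{\lambda_n} \pm e^{-\lambda_n}}{2}.$$
All the assertions of Theorem~\ref{thm-law}(b) follow.

\section{Proofs of Theorems~\ref{thm-bin} and~\ref{thm-cubic} --- binary forms and cubic surfaces} \label{sec-forms}

Both proofs pass to a slice. Let $G = \SL_m(\R)$ act on a space $U$ of forms. Let $\Sigma \subset U$ be a finite union of affine subspaces such that the action map $G \times \Sigma \to U$ has Jacobian of constant nonzero absolute value, with respect to Haar and Lebesgue measures. Suppose that $E \subset U$ is $G$-invariant and that almost every point of $E$ has exactly $\nu$ preimages. Then
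\begin{equation} \label{eq-slice}
\nu\vol\big(\SL_m(\Z)\backslash E\big) = \kappa\vol(\Sigma \cap E),
\end{equation}
where $\kappa \in (0,\infty)$ does not depend on $E$. Indeed, up to the finite kernel of the action, the preimage of a fundamental domain in $E$ is a fundamental domain in $G \times (\Sigma \cap E)$.

\subsection{An integral on the circle}

Binary forms without real zeros require a periodic version of the argument in \S\ref{sec-cox}. Let $m \geq 1$ and $0 \leq a \leq m/2$. For $\theta \in (\C/2\pi\Z)^m$, put $D(\theta) := \prod_{j<l}|2\sin((\theta_j-\theta_l)/2)|$. Define
$$Z_{m,a}(k) := \frac{2^a}{a!\,(m-2a)!}\int_{(\R/2\pi\Z)^{m-a}}\int_{(0,\infty)^a}D(\theta)^{-k}\,dy\,dx,$$
where $\theta$ consists of the points $x_j \pm iy_j$ for $j \leq a$ and the points $x_j$ for $j > a$.

\begin{lemma}[cf.~\cite{FZZ00, ARS21}] \label{lem-circle}
For $0 < k < 2/m$, these integrals are finite, and
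$$Z_{m,a}(k) = Z_{m,0}(k)\,\frac{m}{m-a}\binom{m-a}{a}\Big(2\sin\frac{\pi k}{2}\Big)^{-a}.$$
\end{lemma}

\begin{proof}
First let $k$ be complex, with $0 < \Re k < 2/m$ and $\Im k > 0$. For each pair $j < l$, let $\phi := \Re(\theta_j-\theta_l)$ and $b := |\Im(\theta_j-\theta_l)|$. For $\Re t \geq 0$, use principal branches to define
$$E_t := \prod_{j<l}e^{-ktb/2}\big(1 - e^{-tb+i\phi}\big)^{-k/2}\big(1 - e^{-tb-i\phi}\big)^{-k/2}.$$
For $t > 0$, this equals $D(\theta)^{-k}$ with $y$ replaced by $ty$.

We need an integrable majorant. If $|t+i| \leq K\Re t$, then
$$|e^{ib} - e^{-tb}| \leq K(1 - e^{-b\Re t}) \leq K|1 - e^{-tb \pm i\phi}|,$$
and hence $|1 - e^{i(b\pm\phi)}| \leq (K+1)|1 - e^{-tb\pm i\phi}|$. Let $\psi$ be the real configuration obtained from $\theta$ by replacing each $x_j \pm iy_j$ with $x_j \pm y_j$. If also $\Re(kt) > 0$, it follows that
$$|E_t| \ll_K e^{-\Re(kt)\sum_j y_j}\,D(\psi)^{-\Re k}.$$
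The function $D(\psi)^{-\Re k}$ is periodic in $y$. It is locally integrable, by Lemma~\ref{lem-mm} applied to $S_2,\dots,S_m$. So the majorant is integrable.

Consequently, $t^a\int E_t$ is holomorphic on the convex set where $\Re t > 0$ and $\Re(kt) > 0$. It is constant for $t > 0$, so it is constant throughout. As $\Re(-ik) > 0$, we may let $t \to -i$ horizontally, which gives $\int E_1 = (-i)^a\int E_{-i}$.

For real $\omega \notin 2\pi\Z$, we have $\arg(1-e^{i\omega}) = (\omega-\pi)/2 - \pi\lfloor\omega/2\pi\rfloor$. Therefore, almost everywhere,
$$E_{-i} = D(\psi)^{-k}u^{L}, \qquad \text{where} \quad u := e^{\pi ik/2} \quad \text{and} \quad L := \sum_{j<l}\#\big(2\pi\Z \cap (\phi-b,\phi+b)\big).$$

Lift $\psi$ to a $2\pi$-periodic subset of $\R$. Number its points by $\Z$ in increasing order, so that those in $[0,2\pi)$ are numbered $1,\dots,m$. Exchanging $x_j - y_j$ with $x_j + y_j$, periodically, defines an involution $w$ of $\Z$. It commutes with translation by $m$ and has $a$ two-cycles modulo $m$. The integer $L$ counts the inversions of $w$ modulo $m$, so it is the length $\ell(w)$ in the affine symmetric group. The map $(x,y) \mapsto (\{\psi_j\},w)$ is $a!\,(m-2a)!$-to-one, has Jacobian $2^a$, and is onto up to a null set. Thus
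$$Z_{m,a}(k) = (-i)^aZ_{m,0}(k)\sum_wu^{\ell(w)},$$
where $w$ runs over the affine involutions with $a$ two-cycles modulo $m$.

Marberg~\cite[Equation~(1.4)]{Mar19} proved that this generating function equals $\frac{m}{m-a}\binom{m-a}{a}\big(u/(1-u^2)\big)^a$. Since $|u| < 1$, the formula of the lemma holds for our complex $k$. Finally, let $\Im k \to 0$, using $|D^{-k}| = D^{-\Re k}$ as a majorant.
\end{proof}

\subsection{Binary forms}

Put $\omega := 2\sin(\pi/(n-1))$. Below, $\propto$ denotes equality up to a positive constant depending only on $n$.

First we mark a real zero. Let $\Sigma$ consist of the forms $\pm y\,(x^{n-1} + p_2x^{n-3}y^2 + \cdots + p_{n-1}y^{n-1})$. Such a form has the same discriminant as its monic factor. The three standard generators of $\mathfrak{sl}_2$ vary the coefficients of $x^n$, $x^{n-1}y$, and $x^{n-2}y^2$ by a triangular matrix with diagonal entries $\pm1$, $\pm(n-2)$, and $\pm(n-1)$. So the Jacobian has constant absolute value. A form with $r$ real zeros has $2r$ preimages, because the choice of a zero determines the group element up to sign. By~\eqref{eq-slice} and Theorem~\ref{thm-vol},
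\begin{equation} \label{eq-realmark}
u_{n,s} \propto \frac{v_{n-1,s}}{r} \propto \frac{(n-s-2)!}{r!\,s!}\,\omega^{-s} \qquad \text{for } 0 \leq s < n/2.
\end{equation}

Next we mark a zero in the upper half-plane, which can be done in $s$ ways. The space of marked forms fibers equivariantly over the upper half-plane. The fiber over $i$ consists of the forms $F = (x^2+y^2)Q$, where $Q$ has degree $m := n-2$. Evaluation at $(i,1)$ identifies the normal space of this fiber with $\C$, and shows that the Jacobian in the normal directions is $\propto |Q(i,1)|^2$. Integrating over a fundamental domain in the upper half-plane, we get
$$s\,u_{n,s} \propto \int|Q(i,1)|^2\,dQ,$$
where $Q$ ranges over the forms with $s-1$ non-real pairs of zeros for which $|\disc F| \leq 1$.

Write $Q = \lambda\prod_{j=1}^m\big(y\cos(\theta_j/2) - x\sin(\theta_j/2)\big)$, where $\lambda \in \R$ and the set of $\theta_j$ is stable under conjugation. Since $\sum_j\Im\theta_j = 0$, we have
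$$|Q(i,1)| = |\lambda|, \qquad |\disc F| \propto |\lambda|^{2n-2}D(\theta)^2, \qquad dQ \propto |\lambda|^mD(\theta)\,d\lambda\,|d\theta_1\cdots d\theta_m|.$$
The last formula is the usual Vandermonde Jacobian in the variables $e^{i\theta_j}$. Integrating over $\lambda$ leaves $D(\theta)^{-2/(n-1)}$. By Lemma~\ref{lem-circle},
\begin{equation} \label{eq-cxmark}
u_{n,s} \propto \frac1s\,Z_{n-2,s-1}\Big(\frac{2}{n-1}\Big) \propto \frac{(n-s-2)!}{r!\,s!}\,\omega^{-s} \qquad \text{for } 1 \leq s \leq n/2.
\end{equation}
The ranges in~\eqref{eq-realmark} and~\eqref{eq-cxmark} both contain $s = 1$, so the two constants agree. This proves Theorem~\ref{thm-bin}.

\subsection{Cubic surfaces}

\subsubsection{Reduction to the group $W(D_5)$}

A \emph{marking} of a smooth real cubic surface is a real line $L$ on it, together with a real plane through $L$ whose residual conic is smooth and tangent to $L$.

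The residual conics of the planes through $L$ cut out an involution of $L$. The line is called \emph{hyperbolic} if the two fixed points of this involution are real. Segre~\cite{Seg42} (see also~\cite{FK13}) proved that the five types of surface have
$$(\nu_0,\dots,\nu_4) = (15,9,5,3,3)$$
hyperbolic lines. A residual conic tangent to $L$ can be singular only if the surface has an Eckardt point, and such surfaces form a null set. Thus almost every surface of type $j$ has exactly $2\nu_j$ markings.

Given a marked form $F$, choose real coordinates $(x,y,z,t)$ in which the plane is $t = 0$ and $F|_{t=0} = xy^2 + x^2z$. Smoothness at $(0:0:1:0)$ forces the coefficient of $z^2t$ to be nonzero, and we rescale $t$ to make it $1$. A unique substitution $(y,z) \mapsto (y + bx,\, z - 2by - b^2x)$ removes the term $yzt$. Unique translations of $x$, $y$, $z$ by multiples of $t$ then remove the terms $y^2t$, $xyt$, $x^2t$. We arrive at
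$$F_c := xy^2 + x^2z + z^2t + c_2xzt + c_4zt^2 + c_5yt^2 + c_6xt^2 + c_8t^3.$$
The only remaining freedom is the substitution $\operatorname{diag}(\gamma^{-2},\gamma,\gamma^4,\gamma^{-8})$. It has determinant $\gamma^{-5}$ and multiplies $c_l$ by $\gamma^{-3l}$. So the markings of $F$ correspond bijectively to the pairs $(g,c) \in \SL_4(\R) \times \R^5$ with $F = g\cdot F_c$.

Scaling $F$ by $\lambda > 0$ translates $g$ and multiplies each $c_l$ by $\lambda^{4l/5}$. It therefore multiplies both $dF$ and $dg\,dc$ by $\lambda^{20}$. The Jacobian of $(g,c) \mapsto g\cdot F_c$ is thus a polynomial in $c$ of weight zero, hence a constant. It is nonzero because the image has positive measure. Likewise, since the discriminant of a cubic surface has degree $32$, the polynomial $\disc F_c$ has weight $40$.

Put $B := x^2 + c_2x + c_4$. In the chart $t = 1$, we have
\begin{equation} \label{eq-conic}
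4xF_c = x(2z+B)^2 + (2xy+c_5)^2 - f_c(x), \qquad f_c(x) := xB^2 - 4c_6x^2 - 4c_8x + c_5^2.
\end{equation}
The equations $f_c(x) = \prod_{l=1}^5(x + \zeta_l^2)$ and $c_5 = \prod_l\zeta_l$ exhibit the $c_l$ as real basic invariants of $W(D_5)$ acting on $(\zeta_1,\dots,\zeta_5)$. The discriminant $\Delta = \disc f_c$ has weight $40$, and it is irreducible because $W(D_5)$ is transitive on its roots. By~\eqref{eq-conic}, a nonzero double root of $f_c$ produces a singular point of the surface. Hence $\disc F_c$ is a nonzero constant multiple of $\Delta(c)$.

For generic $c$, the ten lines meeting $L$ are
$$L_\zeta : \quad x = -\zeta^2, \quad 2xy + c_5 = \zeta(2z+B), \qquad \text{for } \zeta \in \{\pm\zeta_1,\dots,\pm\zeta_5\}.$$
Complex conjugation sends $L_\zeta$ to $L_{\bar\zeta}$. In the rational Picard group, the five classes $L_{\zeta_l} - L_{-\zeta_l}$ form an orthogonal basis for the orthogonal complement of $L$ and the canonical class. So the type of the surface is $a(C)$, where $C$ is the Frobenius class of $c$.

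The Coxeter number of $W(D_5)$ is $8$. By~\eqref{eq-slice} and Theorem~\ref{thm-cox}(a), the volumes $\mu_j$ are finite and
\begin{equation} \label{eq-d5}
\mu_j = \mu_0\,\frac{15}{\nu_j}\,T_j, \qquad \text{where} \quad T_j := (-i)^j\sum_{\substack{w \in W(D_5),\ w^2 = 1 \\ a(w) = j}}u^{\ell(w)} \quad \text{and} \quad u := e^{\pi i/8}.
\end{equation}

\subsubsection{Evaluation of the sums}

For a signed permutation $w$ of the basis $\mathbf e_1,\dots,\mathbf e_m$, let $\ell(w)$ be the number of roots $\mathbf e_l \pm \mathbf e_j$, with $j < l$, that $w$ makes negative. Let $G_m$ be the sum of $u^{\ell(w)}$ over all signed permutations with $w^2 = 1$, weighted by a factor $t$ for each two-cycle and a factor $\tau$ for each negated basis vector. Then $a(w)$ is the total degree in $t$ and $\tau$, and $w \in W(D_m)$ exactly when the degree in $\tau$ is even.

If $w$ fixes $\mathbf e_m$, this contributes nothing to $\ell(w)$, and if $w$ negates $\mathbf e_m$, it contributes $2m-2$. Exchanging $\mathbf e_m$ with $\mathbf e_j$ contributes $2(m-1-j)+1$, and exchanging $\mathbf e_m$ with $-\mathbf e_j$ contributes $2(m-3+j)+1$. Therefore $G_0 = 1$, $G_1 = 1+\tau$, and
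$$G_m = (1 + \tau u^{2m-2})G_{m-1} + t\,b_mG_{m-2}, \qquad b_m := u(1+u^{2m-4})(1 + u^2 + \cdots + u^{2m-4}).$$
At $u = e^{\pi i/8}$, we have $b_2 = 2u$, $b_3 = (2+\sqrt2)u^3$, $b_4 = (2+\sqrt2)u^5$, and $b_5 = 2u^7$. The relevant coefficients of $G_5$ are
\begin{align*}
[t]\,G_5 &= b_2+b_3+b_4+b_5 = 6\beta i, \\
[t^2]\,G_5 &= b_2b_4 + b_2b_5 + b_3b_5 = -(8+4\sqrt2), \\
[\tau^2]\,G_5 &= -(2+\sqrt2), \qquad [\tau^4]\,G_5 = 1+\sqrt2, \\
[t\tau^2]\,G_5 &= b_2(u^{10}+u^{12}+u^{14}) + b_3(u^6+u^8+u^{14}) + b_4(u^2+u^8+u^{10}) + b_5(u^2+u^4+u^6) \\
&= (4+3\sqrt2)(u^{11}+u^{13}) = -(6+4\sqrt2)\beta i.
\end{align*}
Since $2\beta^2 = 2+\sqrt2$, we obtain
$$(T_0,\dots,T_4) = \big(1,\ 6\beta,\ 10\beta^2,\ (6+4\sqrt2)\beta,\ 1+\sqrt2\big).$$
Substituting these values into~\eqref{eq-d5} proves Theorem~\ref{thm-cubic}.

\section{Proofs of Theorem~\ref{thm-count} and Corollary~\ref{cor-fields}} \label{sec-count}

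In this section, $n \geq 3$ is fixed. Put $Y := X^{1/(n(n-1))}$ and $D := 2 + 3 + \cdots + n$, so that $Y^D = X^{1/2+1/n}$. Recall that $N = n(n-1)/2$, and that $H(f)$ is comparable to the largest modulus of a zero of $f$.

\subsection{Counting polynomials}

We first bound the volume of the cusp. In~\eqref{eq-polar}, a point of height greater than $R$ can occur only in a direction where $|\delta(x+iy)| \ll R^{-N}$. Let $2/n < k < 2/(n-1)$. By Lemmas~\ref{lem-mm} and~\ref{lem-rot}(i), these directions contribute $\ll R^{-N(k-2/n)}A(k)$. Taking $k$ close to $2/(n-1)$, we get, for every $\epsilon > 0$,
\begin{equation} \label{eq-tail}
\vol\{f \in \Omega_s : H(f) > R\} \ll_\epsilon R^{-1+\epsilon}.
\end{equation}

Fix one of the $n$ possible traces. Translating to trace zero preserves volume, discriminant, and signature, and it moves each zero by less than $1$. By scaling and~\eqref{eq-tail}, the polynomials of this trace with signature $(r,s)$, $|{\disc}| \leq X$, and $H \leq RY$ have volume $(v_{n,s} + O(R^{-1+\epsilon}))Y^D$, for $R \geq 1$ and large $X$.

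By Davenport's lemma~\cite{Dav51a}, the number of lattice points in a bounded semialgebraic set of bounded complexity equals its volume, up to an error $O(1 + V')$. Here $V'$ is the largest volume of a projection onto a proper coordinate subspace. In our case, the error is $O((RY)^{D-2})$.

Reducible polynomials are absorbed by this error. Indeed, by bounding the coefficients of the factors, we see that there are $O((RY)^{D-j(n-j)})$ of them with a factor of degree $j$. Altogether,
\begin{equation} \label{eq-count}
\#\{f \in \mathcal P_n \text{ of signature } (r,s) : |\disc f| \leq X,\ H(f) \leq RY\} = \big(n\,v_{n,s} + O(R^{-1+\epsilon} + R^{D-2}Y^{-2})\big)Y^D.
\end{equation}
The hypothesis on $\eta$ says that $\eta(D-2) < 2$. Taking $R = Y^\eta$ proves Theorem~\ref{thm-count}.

\subsection{Counting fields}

Call $f$ \emph{maximal} if it is irreducible and $\Z[x]/(f)$ is a maximal order. We use two facts from~\cite[Theorem~1.2 and the discussion following it]{BSW22}. Maximality at a prime $p$ is a condition modulo $p^2$ of density $1 - p^{-2}$. Among all monic integer polynomials of degree $n$, ordered by $H$, the maximal ones have density $1/\zeta(2)$.

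Let $\mathcal A$ be the set of maximal polynomials counted in Theorem~\ref{thm-count}. For fixed large $R$, let $\mathcal A_R \subset \mathcal A$ be the subset where $H(f) \leq RY$ and $|\disc f| \geq X/R$. By~\eqref{eq-count}, we have $|\mathcal A \smallsetminus \mathcal A_R| \ll R^{-1/2}Y^D$ for large $X$.

To count $\mathcal A_R$, fix $M$, and consider the polynomials that are maximal at every $p \leq M$ but are not maximal. They form a translation-invariant set of density $O(1/M)$. Each $f \in \mathcal P_n$ of height at most $T$ has at least $T$ integer translates of height $O(T)$, and distinct $f$ have distinct translates. So for large $T$, only $O(T^D/M)$ members of this set lie in $\mathcal P_n$ and have height at most $T$.

Translation invariance also shows that maximality at every $p \leq M$ has density $\prod_{p\leq M}(1-p^{-2})$ on average over the $n$ traces. Apply Davenport's lemma in each residue class, and then let $M \to \infty$. This gives, for large $X$,
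$$|\mathcal A_R| = \big(n\,v_{n,s}/\zeta(2) + O(R^{-1/2})\big)Y^D.$$

Suppose that two members of $\mathcal A_R$ have zeros $\alpha$ and $\alpha'$ generating the same field. Then $\Z[\alpha] = \Z[\alpha']$, so $\alpha' = \sum_{j<n}b_j\alpha^j$ with $b_j \in \Z$. In the Vandermonde determinant of the conjugates of $\alpha$, replace $\alpha^j$ by $\alpha'$. The resulting determinant has absolute value $|b_j|\,|\disc f|^{1/2} \geq |b_j|\,Y^NR^{-1/2}$. On the other hand, it is $O_R(Y^{N-j+1})$. For large $X$, this forces $b_j = 0$ for all $j \geq 2$, and hence $\alpha' \in \pm\alpha + \Z$. So $\mathcal A$ defines at least $|\mathcal A_R|/2$ fields.

Conversely, let $f \in \mathcal A_R$ have a zero $\alpha$. The polynomial in $\mathcal P_n$ attached to $-\alpha$ has height $O(RY)$, so it lies in $\mathcal A$, and it defines the same field. It equals $f$ only if the zeros of $f$ are symmetric about their mean. In that case $p_3$ is determined by $p_1$ and $p_2$, which happens for $o(Y^D)$ polynomials. So $\mathcal A$ defines at most $|\mathcal A|/2 + |\mathcal A \smallsetminus \mathcal A_R| + o(Y^D)$ fields.

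Letting $X \to \infty$ and then $R \to \infty$ proves Corollary~\ref{cor-fields}.

\end{document}
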